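# Beyond centered regularization: exact limits of label-polynomial semi-supervised learning on isotropic Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet [1] gave the large dimensional accuracy of centered graph regularization, whose scores are linear in the labels. This article treats scores of any fixed degree $D$ in the labels, with arbitrary dependence on the data vectors and on a small pilot set of labels. For a balanced, centered, isotropic Gaussian mixture with random mean direction and known separation, we derive a triangular system of scalar equations. It gives the optimal mean square error at degree $D$, as well as the optimal accuracy of normalized hyperplane classifiers of degree $D$. An explicit algorithm attains both. For $D\ge3$, its accuracy strictly exceeds that of optimally tuned centered regularization. The gap to the Bayes accuracy tends to zero as $D$ grows, but is at least $e^{-C\sqrt D}$.

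***Index Terms***— semi-supervised learning, large dimensional statistics, low-degree polynomials, message passing.

## 1. INTRODUCTION

Graph-based semi-supervised learning (SSL) builds a matrix from the data and applies it to the known labels. Laplacian regularization [3], centered regularization [1, 2] and the quadratic method of [4] all have this form. The main theorem of [1] gives the accuracy of centered regularization on an isotropic Gaussian mixture, and [2] extends it to general covariances. On the isotropic model, Lelarge and Miolane [5] computed the Bayes accuracy, which is the target of nonlinear message passing methods [6].

These results concern either a particular linear rule or the best unrestricted rule. We determine what can be achieved at each polynomial degree between the two. The optimally tuned formula of [1] is the first equation of a hierarchy when the unlabelled data alone cannot be clustered. For all parameter values, the third level of the hierarchy improves on it. No finite level reaches the Bayes accuracy.

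The closest work on degree restrictions is the low-degree theory of estimation [7], and in particular [8], which relates constant-degree polynomials to message passing as the degree grows. There, degree is counted in the whole observation. Here it is counted only in the labels, so the coefficients may come from any graph, kernel or clustering procedure, and the answer is exact at each $D$.

The optimality proof rests on a subsampling argument. A polynomial of degree $D$ can be estimated without bias from a fraction $\rho$ of the labels, with variance about $\rho^{-D}$. We show that such a subsample explains only $O(\rho^{D+1})$ of the variance of our algorithm's residual. The residual is therefore asymptotically orthogonal to all these polynomials. The unbiased estimator is of Horvitz–Thompson type [12], and a related link between revealment and degree appears in [13]. The leave-one-out analysis and the Gaussian perturbation used below are standard tools of the cavity method.

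Section 2 recalls the known results. Section 3 presents the algorithm and the theorems, which are proved in Section 4.

## 2. BACKGROUND

### 2.1. Centered regularization and the Bayes limit

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$. The first $n_{[l]}$ labels are observed and the other $n_{[u]}$ are not.

**Assumption 1.** *We have $x_j=y_j\mu+z_j$, where the uniform signs $y_j$, the vectors $z_j\sim\mathcal N(0,I_p)$ and $\mu\sim\mathcal N(0,\frac sp I_p)$ are independent, and $s>0$ is known. As $p\to\infty$, $n_{[l]}/p\to c_l$ and $n_{[u]}/p\to c_u$, both in $(0,\infty)$. Set $c=c_l+c_u$.*

Given $\mu$, this is the model of [1] with class means $\pm\mu$, and $\|\mu\|^2\to s$. Let $\Phi$ be the distribution function of $Z\sim\mathcal N(0,1)$, and put
$$\Lambda(a)=\frac{s^2a}{1+sa},\qquad M(t)=\mathbb E\,\mathrm{sech}^2(t+\sqrt t Z).$$
Note that $\Lambda'=(s-\Lambda)^2$ and $1/(s-\Lambda(a))=1/s+a$. The function $M(t)$ is the least mean square error for estimating a uniform sign $Y$ from $tY+\sqrt tZ$. It is convex [15], and $M'(t)=-\mathbb E\,\mathrm{sech}^4(t+\sqrt tZ)$ [16].

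Centered regularization outputs $(\alpha I-\hat W_{[uu]})^{-1}\hat W_{[ul]}y_{[l]}$, where $\hat W$ is a doubly centered kernel matrix. Theorem 2 of [1] gives its accuracy as $\Phi(r^{-1/2})$, where
$$r=\frac1s+\frac1{s^2}\Big[\frac{g^2(1+r)}{c_u}+\frac{(1-g)^2}{c_l}\Big]$$
and $g$ is set by the tuning. (We read $\|\mu_1-\mu_2\|^4$ in [1] as $s^2=\|\mu_1-\mu_2\|^4/16$, as the supervised case $g=0$ requires.) Minimizing the bracket over $g$ shows that the best value of $1/r$ is the positive root of
$$t_{\rm ctr}=\Lambda\big(c-c_u/(1+t_{\rm ctr})\big).\tag{1}$$
The Bayes accuracy [5, Theorem 1, stated for a spherical prior] is $\Phi(\sqrt{t_B})$, where $t_B$ is the positive root of
$$t_B=\Lambda\big(c-c_uM(t_B)\big).\tag{2}$$
We use these two results only for comparison.

### 2.2. Message passing

Split the samples into finitely many *types* with limiting proportions. Given polynomials $\gamma_k$, a *polynomial iteration* is
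$$g^k_j=\gamma_k(\text{type}_j,y_j,f^1_j,\dots,f^{k-1}_j),\qquad 
\theta^k=\frac1pXg^k-\sum_{i<k}c\,\mathbb E[\partial_i\gamma_k]\,\theta^i,\qquad f^k=X^{\sf T}\theta^k-g^k.\tag{3}$$

The expectations refer to the following scalar model. Draw a type and an independent uniform sign $Y$. To each square integrable function $\gamma$ of the type, of $Y$ and of earlier fields, attach a new *field*
$$\mathcal F\gamma=s\,a(\gamma)Y+Z(\gamma),\qquad a(\gamma)=c\,\mathbb E[Y\gamma].$$
The centered Gaussian family $Z(\cdot)$ is independent of the type and of $Y$, with
$$\mathbb E\,Z(\gamma)Z(\gamma')=s\,a(\gamma)a(\gamma')+c\,\mathbb E[\gamma\gamma'].\tag{4}$$
The map $\mathcal F$ is linear and bounded in $L^2$.

**Theorem 1** (state evolution [9, 10]). *For a fixed polynomial iteration, the average over $j$ of any polynomial in $(\mathrm{type}_j,y_j,f_j^1,\dots,f_j^k)$ converges in probability to its expectation at $(\mathrm{type},Y,\mathcal F\gamma_1,\dots,\mathcal F\gamma_k)$. Moreover, $\theta^k\cdot\mu\to s\,a(\gamma_k)$ and $\theta^k\cdot\theta^i\to\mathbb E\,Z(\gamma_k)Z(\gamma_i)$ in probability.*

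This is the usual rank-one form, obtained by writing $X$ as $\mu y^{\sf T}$ plus noise. All these quantities are polynomials of bounded degree in independent Gaussian variables and signs. By hypercontractivity [17], they therefore also converge in every $L^m$.

## 3. PROPOSED METHOD

### 3.1. Graded label propagation

Fix a *pilot set* of $\eta p+o(p)$ labelled points, with $0\le\eta<c_l$. A statistic has **degree at most $D$** if it is a polynomial of degree at most $D$ in the other observed labels, with coefficients that are arbitrary measurable functions of $X$ and the pilot labels. The graph methods above have degree one, even if their graph and parameters are selected using the pilot set.

We define numbers $t_0\le t_1\le\cdots$ recursively. Write $\delta_0=t_0$, $\delta_d=t_d-t_{d-1}$, $\kappa_d=s-t_d$, and
$$U_d=\delta_dY+\xi_d,\qquad H_d=U_0+\dots+U_d,$$
where the $\xi_d\sim\mathcal N(0,\delta_d)$ and $Y$ are independent. The *weight* of the monomial $U_1^{k_1}U_2^{k_2}\cdots$ is $\sum_e ek_e$.

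Let $t_0$ be the largest fixed point of
$$T_0(t)=\Lambda\big(c-(c-\eta)M(t)\big).$$
For $d\ge1$, let $P_d$ minimize $\mathbb E[(Y-P)^2\mid U_0]$ over polynomials $P$ in $U_1,\dots,U_{d-1}$ of weight at most $d$. Call the minimum $v_d=v_d(U_0)$. For example, $P_1=\tanh U_0$ and $v_1=\mathrm{sech}^2U_0$. Then $t_d$ is the unique fixed point in $[t_{d-1},\infty)$ of
$$T_d(t)=\Lambda\left(c-c_u\,\mathbb E\,\frac{v_d}{1+(t-t_{d-1})v_d}\right).\tag{5}$$
Finally, set
$$b_d=\frac{v_d}{1+\delta_dv_d},\qquad G_d=P_d+b_d(U_d-\delta_dP_d),\qquad \varepsilon_d=\mathbb E\,b_d.\tag{6}$$
Let $\mathcal V_d$ be the $L^2$ closure of the polynomials in $U_1,\dots,U_d$ of weight at most $d$ whose coefficients are bounded functions of $U_0$.

**Algorithm 1** (Graded label propagation)

1. Start with $t=0$ and $f=0$.
2. For $d=0,\dots,D$, repeat the following steps $K_d$ times, then store the results as $g_d,\hat\mu_d,f_d$.
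   - If $d=0$, put $g_j=y_j$ at pilot points and $g_j=\tanh f_j$ elsewhere.
   - If $d\ge1$, put $g_j=y_j$ at labelled points. Elsewhere use the formula for $G_d$, with $t-t_{d-1}$ in place of $\delta_d$ and $(f_{0,j},\dots,f_{d-1,j},f_j)$ in place of $(H_0,\dots,H_d)$.
   - Update $t\leftarrow T_d(t)$. Let $(\hat\mu,f)$ be $s-t$ times the pair produced from $g$ by (3).
3. Classify the unlabelled points by the signs of $f_D$.

The function $\tanh$ and the coefficient functions of $U_0$ are replaced by polynomial approximations. These and the $K_d$ are chosen in Subsection 4.2. For a fixed tolerance, the cost is $O(np)$.

### 3.2. Performance analysis

**Theorem 2.** *Let Assumption 1 hold. Fix $D\ge1$ and $0<\eta<c_l$, and let $j$ be an unlabelled index.*

*(i) With a tolerance tending to zero slowly, the outputs of Algorithm 1 have degree at most $D$ and satisfy*
$$\mathbb P(\operatorname{sign}f_{D,j}=y_j)\to\Phi(\sqrt{t_D}),\qquad \mathbb E(y_j-g_{D,j})^2\to\varepsilon_D.$$

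*(ii) Let $\theta\in\mathbb R^p$ have degree at most $D$, with $\mathbb E\|\theta\|^2=O(1)$ and $1/\|\theta\|=O_P(1)$. The accuracy of $x\mapsto\operatorname{sign}(\theta\cdot x)$ on a new sample is at most $\Phi(\sqrt{t_D})+o_P(1)$. Equality holds for $\theta=\hat\mu_D$.*

*(iii) The infimum of $\mathbb E(y_j-\pi)^2$ over all scores $\pi$ of degree at most $D$ tends to $\varepsilon_D$. More generally, let $\ell(y,\cdot)$ be convex with $0\le\ell(y,z)\le C(1+z^2)$. Over $L^2$-bounded sequences of such scores,*
$$\inf\ \liminf_{p\to\infty}\mathbb E\,\ell(y_j,\pi)=\inf_{P\in\mathcal V_D}\mathbb E\,\ell(Y,P).$$

**Corollary 1.** *With $o(p)$ pilot labels, or none, the upper bound in (ii) and the mean square lower bound in (iii) hold with $t_D,\varepsilon_D$ computed at $\eta=0$. Part (i) and equality in (ii) hold for a suitable pilot set of size $o(p)$. No pilot set is needed if $s^2c\le1$.*

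The next theorem places the hierarchy between (1) and (2).

**Theorem 3.** *For every $0\le\eta<c_l$:*

*(i) $t_1\ge t_{\rm ctr}$, with equality exactly when $\eta=0$ and $s^2c\le1$. In all cases, $t_3>t_{\rm ctr}$.*

*(ii) $t_D\to t_B$, and $t_B-t_D\ge e^{-C\sqrt D}$ for all $D\ge1$, where $C=C(s,c_l,c_u,\eta)$.*

For example, when $\eta=0$ and $s^2c\le1$, we have $t_0=0$ and $t_1=t_2=t_{\rm ctr}$. The first improvement is given by (5) with
$$v_3=\frac{3(3t+1)}{2t^3+9t^2+12t+3}<\frac1{1+t},\qquad t=t_{\rm ctr}.\tag{7}$$
Theorem 3(ii) also shows that the classifiers of Theorem 2(ii) need degree of order at least $\log^2(1/\epsilon)$ to come within $\epsilon$ of the Bayes accuracy.

## 4. PROOFS

### 4.1. The scalar system and Theorem 3

The map $T_0$ is increasing, bounded and strictly concave. Hence
$$T_0'(t_0)=(c-\eta)\kappa_0^2\,\mathbb Ev_1^2\le1.$$
If $\eta>0$, then $T_0(0)>0$, so the fixed point is unique and this inequality is strict. In all cases $c_u<c-\eta$, and so
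$$\vartheta:=c_u\kappa_0^2\,\mathbb Ev_1^2<1.\tag{8}$$
Also, $t_0=0$ exactly when $\eta=0$ and $s^2c\le1$.

We have $T_1(t_0)>t_0$. For $d\ge2$ we have $v_d\le b_{d-1}$, by (9) below at the previous level, so $T_d(t_{d-1})\ge t_{d-1}$. Since $v_d\le v_1$, it follows that $0\le T_d'\le\vartheta$ on $[t_{d-1},\infty)$. Thus $T_d$ is a contraction of this interval, $t_d$ is well defined, and $\delta_1>0$.

The residual $R_d=Y-G_d$ satisfies
$$R_d=(1-\delta_db_d)(Y-P_d)-b_d\xi_d,\qquad (1-\delta_db_d)v_d=b_d.\tag{9}$$
Given $U_0$, it is orthogonal to $U_d$ and to all other monomials of weight at most $d$, and its second moment is $b_d$. So $G_d$ is the projection of $Y$ on $\mathcal V_d$, and $\mathbb ER_d^2=\mathbb E[YR_d]=\varepsilon_d$.

To compute $v_d$, we may replace $U_e$ by $\sqrt{\delta_e}Y+Z_e$ for $e\ge1$, with independent standard Gaussian $Z_e$. When $\delta_e=0$, this only adds useless noise. The resulting Gram matrices are nonsingular and continuous in the $\delta_e$ and in $\tanh U_0\in[-1,1]$. Consequently, $P_d$ has bounded continuous coefficients. By induction, $t_d$ and $\varepsilon_d$ are continuous in $\eta$, including at $\eta=0$. From now on, variables with zero variance are omitted.

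*Proof of Theorem 3(i).* Jensen's inequality and $\mathbb Ev_1=M(t_0)\le1/(1+t_0)$ give $\varepsilon_1\le1/(1+t_1)$, strictly unless $t_0=0$. The right side of (1) is concave and positive at zero, so the first claim follows.

Suppose $t_0=0$, and write $t=t_1$. Parity gives $\delta_2=0$. The residual of $U_1^3$ after regression on $U_1$ has second moment $t^3(4t^3+18t^2+24t+6)/(1+t)$, and its inner product with $Y$ is $-2t^3/(1+t)$. This gives (7), hence $t_3>t_2$.

*Proof of Theorem 3(ii).* Since $\mathbb E[Y\mid U_0,\dots,U_D]=\tanh H_D$,
$$\varepsilon_D-M(t_D)=\mathbb E(\tanh H_D-G_D)^2.$$
The law of $(U_0,\dots,U_D)$ has density $e^{-t_D/2}\cosh H_D\ge e^{-s/2}$ relative to independent centered Gaussians of variances $\delta_e$.

Put $\delta=t_D-t_0\in[\delta_1,s]$, and take the odd $k\in\{D+1,D+2\}$. Under the centered law and given $U_0$, the polynomial $G_D$ is orthogonal to the $k$th Hermite polynomial in $(H_D-U_0)/\sqrt\delta$. Write $\mathrm{sech}^2x=\int S(\omega)e^{i\omega x}d\omega$, with $S(\omega)=\omega/(2\sinh(\pi\omega/2))$. The mean square of the $k$th normalized Hermite coefficient of $\tanh H_D$ is
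$$\frac{\delta^k}{k!}\iint(\omega\omega')^{k-1}S(\omega)S(\omega')\,e^{-\delta(\omega^2+\omega'^2)/2-t_0(\omega-\omega')^2/2}\,d\omega\,d\omega'.$$
The integrand is nonnegative. Restrict both variables to $[\sqrt{k/\delta},\sqrt{k/\delta}+1]$ and apply Stirling's formula. This gives $\varepsilon_D-M(t_D)\ge e^{-C\sqrt D}$.

Let $T_B$ be the increasing concave map in (2). We obtain $T_B(t_D)-t_D\ge e^{-C'\sqrt D}$. Hence $t_D<t_B$, and $t_B-t_D\ge T_B(t_D)-t_D$ gives the lower bound.

For fixed $m$, polynomials are dense in $L^2(U_0,\dots,U_m)$, so $\lim_D\varepsilon_D\le M(t_m)$. Letting $m\to\infty$ shows that $t_\infty=\lim t_D$ satisfies $t_\infty\ge T_B(t_\infty)$. Thus $t_\infty=t_B$. ∎

### 4.2. Analysis of the algorithm

Put $\beta=n+p/s$.

**Lemma 1.** *Suppose $\eta>0$ or $t_0=0$. Algorithm 1 can be run so that $g_d,f_d,\hat\mu_d$ have degree at most $d$ and the following hold, with errors in $L^2$, uniformly in $j$.*

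*(a) $\hat\mu_d\cdot\mu\to t_d$ and $\hat\mu_d\cdot\hat\mu_e\to t_{\min(d,e)}$. Also $(y_j,(f_{d,j})_d)\to(Y,(H_d)_d)$ in law and in moments.*

*(b) $\|\hat\mu_d-Xg_d/\beta\|\to0$ and $x_j\cdot\hat\mu_d=f_{d,j}+\kappa_dg_{d,j}+o(1)$. For unlabelled $j$ and $d\ge1$, $g_{d,j}$ equals $G_d$ evaluated at $(H_e)_e=(f_{e,j})_e$, up to $o(1)$.*

*(c) The output $\hat\mu_d^{(j)}$ computed without sample $j$ satisfies $\|\hat\mu_d-\hat\mu_d^{(j)}\|\to0$ and $f_{d,j}-x_j\cdot\hat\mu^{(j)}_d\to0$.*

*All moments of $\|\hat\mu_d\|$ and $\|\hat\mu_d^{(j)}\|$ are bounded.*

*Proof.* First run the algorithm in the scalar model, with exact functions and infinitely many steps at each level. A step maps $G$ to $H=(s-t)\mathcal FG$, where $t=\Lambda(a(G))$. Suppose $G'$ and $G$ are projections of $Y$ on nested spaces, with $G'$ on the smaller one. Then $c\,\mathbb E[GG']=a(G')$, and (4) gives
$$\mathbb E[H\mid Y]=tY,\qquad \operatorname{Cov}(H,H'\mid Y)=t'.$$
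So the fields have the law of $tY+B_t$ at increasing times, where $B$ is a Brownian motion.

Given this structure, the next $G$ is again a projection on a larger space. At level zero, it is the conditional mean given the earlier fields and, at pilot points, the label. At level $d\ge1$, the computation (9) shows that its residual is orthogonal to the lower-level monomials of weight at most $d$ and to every earlier field of level $d$, conditionally on $U_0$.

By induction, the times follow $t\mapsto T_d(t)$ and converge to $t_d$. The variables converge in $L^2$ to $G_d$ and $H_d=\kappa_d\mathcal FG_d$. Here $G_d$ is extended by $Y$ on the types whose labels are used, and $G_0=\tanh U_0$ on the others.

Now work backwards from the last step. Truncate each level after $K_d$ steps and approximate the bounded continuous functions by polynomials. This gives any prescribed $L^2$ accuracy, because $\mathcal F$ is bounded and polynomials of conditionally Gaussian fields depend continuously on the fields in $L^2$. A monomial of weight at most $d$ has degree at most $d$ in the labels, and the remaining operations in (3) are linear. This proves the degree claim. Theorem 1 and exchangeability within types give (a) and the coordinatewise claims of (b), up to the tolerance.

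For the first claim of (b), use the asymptotic isometry $\theta^i\leftrightarrow Z(\gamma_i)$. By Gaussian integration by parts, the sum in (3) corresponds to $c$ times the projection of $\gamma_k$ on the span of the $Z$'s. Put $a_d=a(G_d)$. For $e\le d$, the identity $\mathbb E[(Y-G_d)U_e]=0$ gives $c\,\mathbb E[G_d\xi_e]=(c-a_d)\delta_e$. The sum is therefore $(c-a_d)\hat\mu_d$, up to an error that vanishes with the tolerance. The claim follows from $1/\kappa_d+c-a_d=1/s+c$.

Part (c) is a leave-one-out property of the kind studied in [11]; here is a short proof. Take a block $I\ni j$ of $\epsilon p$ samples of one type. Run a second iteration with $\gamma_k=0$ on $I$, and call its output $\hat\mu_d^I$. Its field at $j$ is $x_j\cdot\hat\mu_d^I$. The joint state evolution of the two iterations is continuous in $\epsilon$, and they coincide at $\epsilon=0$. Thus $\|\hat\mu_d-\hat\mu_d^I\|$ and $f_{d,j}-x_j\cdot\hat\mu^I_d$ vanish as $p\to\infty$ and then $\epsilon\to0$. The same argument with sample $j$ deleted applies to $\|\hat\mu_d^{(j)}-\hat\mu_d^I\|$. This last difference is independent of $x_j$ given $\mu$, which proves (c).

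Finally, let the tolerance tend to zero sufficiently slowly. ∎

Lemma 1 proves Theorem 2(i) and equality in (ii). It also proves the upper bounds in (iii), since polynomials in $U_0,\dots,U_D$ of weight at most $D$ are dense in $\mathcal V_D$.

### 4.3. Subsampling the labels

Fix $\eta>0$ and a small $\rho>0$. We let $p\to\infty$ first. Constants do not depend on $\rho$, and a quantity is *negligible* if it is $O(\rho^k)$ for every $k$.

Define $L$ by $e^{2L}=\rho^{-1/(2D)}$. Mark each labelled non-pilot point in two independent ways:

- It is *selected* with probability $\rho$.
- It is *flagged* with probability $\chi(x_j\cdot\mu)$, where $\chi$ is continuous, zero on $[1-L,L-1]$, and one outside $(-L,L)$.

The limiting probability of a flag is $O(e^{-L^2/(4s)})$, which is negligible. The observation $o_j$ records both marks, together with $y_j$ if $j$ is pilot, selected or flagged. It is empty for unlabelled $j$.

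**Lemma 2.** *For every $\pi$ of degree at most $D$, there is a function $\hat\pi$ of $(X,o)$ such that*
$$\mathbb E[\hat\pi\mid X,y,\mu]=\pi,\qquad \mathbb E\hat\pi^2\le2^D\rho^{-D-1/2}\,\mathbb E\pi^2.$$

*Proof.* Write $\pi$ in multilinear form. Evaluate it at $\hat y$, where $\hat y_i=y_i$ for flagged $i$ and $\hat y_i=y_i\mathbf 1_{\{i\text{ selected}\}}/\rho$ otherwise. Expanding around $y$ shows that the result is unbiased. Given the flags and $(X,y,\mu)$, its second moment is
$$\sum_{T\text{ unflagged}}(\rho^{-1}-1)^{|T|}(\partial_T\pi)^2.$$

Now condition on $X$, $\mu$, the pilot labels and the flags. The other labels are independent with variances $\mathrm{sech}^2(x_i\cdot\mu)$, which are at least $e^{-2L}$ for unflagged $i$. Let $c_R$, $|R|\le D$, be the coefficients of $\pi$ in the corresponding orthonormal product basis. For unflagged $T$, the conditional mean of $(\partial_T\pi)^2$ is at most $e^{2L|T|}\sum_{R\supseteq T}c_R^2$. Summing over $T$ gives $\mathbb E\hat\pi^2\le(1+e^{2L}/\rho)^D\,\mathbb E\pi^2$. ∎

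Set $N_d=\mu-\hat\mu_d$, and let $w=(w_0,\dots,w_{D+1})$, where
$$w_0=\hat\mu_0,\qquad w_d=\hat\mu_d-\hat\mu_{d-1},\qquad w_{D+1}=N_D.$$
These vectors sum to $\mu$. Their Gram matrix tends to $\Delta=\operatorname{diag}(\delta_0,\dots,\delta_D,\kappa_D)$. Define $w^{(j)}$ in the same way from the $\hat\mu_d^{(j)}$, and put $u_j=(x_j\cdot w_d^{(j)})_d$.

We reveal one more observation, $\sqrt\lambda\,w$ plus independent standard Gaussian noise. Write $\langle\cdot\rangle$ for conditional expectation given this observation and $(X,o)$. Write $\langle\cdot\rangle_j$ for its analogue with $(x_j,o_j)$ removed and $w^{(j)}$ in place of $w$.

Choose $\lambda_p\to\infty$ with $\lambda_p=o(p)$ and $\lambda_p\max_j\mathbb E\|w-w^{(j)}\|^2\to0$. In a Gaussian channel, the posterior covariance satisfies $\frac d{d\lambda}\mathbb E\operatorname{tr}\operatorname{Cov}=-\mathbb E\|\operatorname{Cov}\|_F^2$ [16]. Integrate this identity over $[0,\lambda_p]$. As there are only three types, some $\lambda\le\lambda_p$ gives
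$$\mathbb E\|\operatorname{Cov}(w)\|_F^2+\max_j\mathbb E\|\operatorname{Cov}_j(w^{(j)})\|_F^2\to0.\tag{10}$$

Under Assumption 1,
$$\mu=Xy/\beta+\zeta/\sqrt\beta,\tag{11}$$
where $\zeta\sim\mathcal N(0,I_p)$ is independent of $(X,y)$. A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to $\mathcal N(0,I_p)$. So $\frac12\mathbb E\|\langle\zeta\rangle\|^2$ is at most the information that the observations carry about $\zeta$. This information is at most the entropy of the flags plus $\frac\lambda2\mathbb E\|w\|^2$. Hence
$$\limsup_p\ \mathbb E\|\langle\zeta\rangle\|^2/\beta\quad\text{is negligible}.\tag{12}$$

### 4.4. The conditional law of one sample

Let $Q$ be the Gram matrix of $\langle w\rangle$, and pass to a subsequence along which $Q$ converges in law. The limit satisfies $0\preceq Q\preceq\Delta$. Since $w_0$ is observed, it also satisfies $Q_{00}=\delta_0$ and $Q_{0d}=0$ for $d\ge1$.

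Given $Q$, define a *local model*. Under a reference law $\mathbb P_0$, let the uniform sign $Y$ and the vectors $\bar U\sim\mathcal N(0,Q)$ and $U-\bar U\sim\mathcal N(0,\Delta-Q)$ be independent. The local model has density
$$\mathcal L=\exp(Y\,\mathbf 1^{\sf T}U-s/2)$$
relative to $\mathbb P_0$. In it, $(Y,U_0,\dots,U_D)$ has the law of Subsection 3.1, and $\bar U_0=U_0$. Generate $O$ from $(Y,\mathbf 1^{\sf T}U)$ as $o_j$ is generated from $(y_j,x_j\cdot\mu)$. For a function $A(Y,U)$, put $A^*=\mathbb E[A\mid Q,\bar U,O]$.

**Lemma 3.** *For each type and each continuous $A$ of polynomial growth, $(Q,y_j,u_j,\langle A(y_j,u_j)\rangle)$ converges to $(Q,Y,U,A^*)$ in law and in moments.*

*Proof.* Replacing $w$ by $w^{(j)}$ in the Gaussian observation changes the joint law by $o(1)$ in total variation. The relevant variables have bounded moments, so their conditional expectations change by $o(1)$ in $L^2$. Make this replacement.

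Relative to a standard Gaussian $x$, the likelihood of $(x_j,o_j)=(x,o)$ is
$$\mathcal L_o=\tfrac12\sum_{y=\pm1}e^{y\,x\cdot\mu-\|\mu\|^2/2}\,\mathbb P(o\mid y,x\cdot\mu).$$
It is bounded in $L^2$ when $x$ is independent of everything else. Put $\bar w=\langle w^{(j)}\rangle_j$. Bayes' formula, Cauchy–Schwarz and (10) give
$$\mathbb E\|\langle w^{(j)}\rangle-\bar w\|\le\sum_o\mathbb E\Big[\|\operatorname{Cov}_j(w^{(j)})\|^{1/2}\langle\mathcal L_o^2\rangle_j^{1/2}\Big]\to0.$$
Thus $\bar w$ has Gram matrix $Q+o_P(1)$.

Take two independent draws $w^1,w^2$ from $\langle\cdot\rangle_j$. By (10), the Gram matrix of $(\bar w,w^1-\bar w,w^2-\bar w)$ is $\operatorname{diag}(Q,\Delta-Q,\Delta-Q)+o_P(1)$. Let $B$ be bounded and continuous. Expanding the square, as in [14], shows that $\langle B(x^{\sf T}w^{(j)})\rangle_j$ differs by $o(1)$ in $L^2$ from the integral of $B$ against $\mathcal N(x^{\sf T}\bar w,\Delta-Q)$.

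By truncation and $\|\mu\|^2\to s$, this applies in $L^1$ to the numerator and denominator of Bayes' formula for $\langle A\rangle$. The denominator is also the density of the true law of $(x_j,o_j)$. Its small values therefore have small probability, and the ratio converges under the true law. This proves convergence in law. The moment bounds of Lemma 1 give the rest. ∎

### 4.5. The subsample explains little of the residual

**Lemma 4.** *We have $\limsup_p\mathbb E\|\langle N_D\rangle\|^2=O(\rho^{D+1})$. If $A(Y,U_0,\dots,U_D)$ is continuous, has polynomial growth and is orthogonal to $\mathcal V_D$, then for unlabelled $j$,*
$$\limsup_p\ \mathbb E\langle A(y_j,u_j)\rangle^2=O(\rho^{D+1}).$$

*Proof.* Work along a subsequence as above. Let $\bar w_0,\dots,\bar w_{D+1}$ be vectors with the limiting Gram matrix $Q$. Put
$$\bar N_d=\sum_{e>d}\bar w_e,\qquad q_d=\|\bar N_d\|^2,\qquad \tau=t_0+q_0,\qquad V_d=\sum_{e>d}U_e,\qquad \bar V_d=\sum_{e>d}\bar U_e.$$
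Expectations and $L^2$ norms in the local model are conditional on $Q$. Given $Y$, the variable $\bar V_d$ has variance $q_d$ and mean $m_dY$, where $m_d=\bar N_d\cdot\bar N_0$. We will show that $q_d=O(\rho^{d+1})$ for $d\le D$.

**Step 1: equations for $Q$.** By (11) and Lemma 1(b),
$$N_d=X(y-g_d)/\beta+\zeta/\sqrt\beta+o(1).$$
Apply $\langle\cdot\rangle$ and take the inner product with $\langle N_d\rangle$. For $d\ge1$, only unlabelled columns contribute. At these columns, $x_j\cdot N_d$ equals $V_d-\kappa_dG_d$ evaluated at $u_j$, up to $o(1)$. Treat (11) in the same way, using $\langle\mu\rangle$.

Multiply these identities by a bounded continuous function of $Q$, take expectations and apply Lemma 3. In the limit,
$$(1/s+c)\,\tau=c\,\mathbb E[Y^*\,\mathbf 1^{\sf T}U]+{\rm err},\tag{13}$$
$$(1/s+c)\,q_d=c_u\,\mathbb E[R_d^*(V_d-\kappa_dG_d)]+{\rm err},\qquad 1\le d\le D.\tag{14}$$
Equation (13) averages over types, while (14) uses the unlabelled type. The test function was arbitrary, so (12) shows that the errors are functions of $Q$ with negligible mean absolute value. Outside an event of negligible probability, they are all at most $\rho^{D+1}$. Fix $Q$ outside that event.

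**Step 2: level zero.** Ignoring the flags changes $Y^*$ in $L^1$ by at most four times their probability. Since $|Y^*|\le1$, the effect on (13) is negligible. Without flags,
$$\mathbb E[Y^*\,\mathbf 1^{\sf T}U]=\tau+(s-\tau)\,\mathbb E(Y^*)^2,\qquad c\,\mathbb E(Y^*)^2=c-(c-\eta)M(\tau)+O(\rho).$$
So (13) becomes $\tau=T_0(\tau)+O(\rho)$. Concavity and $T_0'(t_0)<1$ give $q_0=O(\rho)$. In particular, $m_d=O(\sqrt{\rho q_d})$.

**Step 3: an inequality at level $d$.** From now on the type is unlabelled. We have
$$V_d-\kappa_dG_d=(V_d-\kappa_dY)+\kappa_dR_d,\qquad \mathbb E[V_d-\kappa_dY\mid Y,\bar U]=\bar V_d-m_dY.$$
For $e\le d$, the identity $\mathbb E[R_dU_e]=0$ gives $\mathbb E[R_d\xi_e]=-\delta_e\varepsilon_d$. Regressing $\bar V_d-m_dY$ on $\xi_0,\dots,\xi_d$ then yields
$$\mathbb E[R_d^*\bar V_d]=\mathbb E[R_d\bar V_d]=\varepsilon_d\Big(m_d-\sum_{e\le d}\bar N_d\cdot\bar w_e\Big)=\varepsilon_dq_d.$$
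Since $1/s+c-c_u\varepsilon_d=1/\kappa_d$, equation (14) becomes
$$q_d/\kappa_d=c_u\kappa_d\|R_d^*\|_2^2-c_um_d\,\mathbb E[YR_d^*]+{\rm err}.$$
Using the bound on $m_d$, we obtain
$$\sqrt{q_d}\le\big(\kappa_d\sqrt{c_u}+O(\sqrt\rho)\big)\|R_d^*\|_2+O(\rho^{(D+1)/2}).\tag{15}$$

**Step 4: a Hermite estimate.** Fix $1\le k\le D+1$, and suppose that $q_i=O(\rho^{i+1})$ for all $i<k$. Then $\|\bar w_e\|^2=O(\rho^e)$ for $1\le e<k$, since $\bar w_e=\bar N_{e-1}-\bar N_e$.

For a function $A(Y,U_0,\dots,U_{k-1})$ of polynomial growth, Bayes' formula reads
$$A^*=\frac{\mathbb E_0[\psi\mid\bar U]}{\mathcal Z},\qquad \psi=\mathbb E_0[A\mathcal L\mid U],\qquad \mathcal Z=e^{-\tau/2}\cosh(U_0+\bar V_0)\ge e^{-s/2}.$$
Given $U_0$, expand $\psi$ in Hermite polynomials of $(U_1,\dots,U_{k-1},V_{k-1})$. Give these variables weights $1,\dots,k$, and let $\psi_{\ge m}$ be the part of weight at least $m$. We claim that
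$$\big\|\mathbb E_0[\psi_{\ge m}\mid\bar U]/\mathcal Z\big\|_2=O(\rho^{m/2}).\tag{16}$$

Indeed, normalize the $k$ variables to have unit variance under $\mathbb P_0$. The covariance matrix of their barred parts is at most $k$ times its diagonal, hence at most $\operatorname{diag}((C\rho)^e)_{e\le k}$. Reveal an additional independent Gaussian component so that equality holds. This can only increase the norm of a conditional expectation.

After this enlargement, Mehler's formula [17] shows that conditional expectation keeps distinct Hermite terms orthogonal and multiplies the squared norm of a term of weight $m'$ by $(C\rho)^{m'}$. Finally, $\bar U$ has density $\mathcal Z$ relative to $\mathbb P_0$. The squared norm in (16) is therefore at most $e^{s/2}(C\rho)^m\,\mathbb E_0\psi^2$.

**Step 5: induction.** Assume $q_i=O(\rho^{i+1})$ for $i<d$. Apply Step 4 with $k=d$ and $A=Y-P_d$. By the definition of $P_d$, all Hermite terms of weight at most $d$ involving only $U_1,\dots,U_{d-1}$ vanish. The only other term of weight at most $d$ is linear in $V_{d-1}$. Its coefficient is
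$$\mathbb E_0[YA\mathcal L\mid U_0]=v_d\,\mathcal Z_0,\qquad \mathcal Z_0=e^{-t_0/2}\cosh U_0.$$
Since $|\log(\mathcal Z_0/\mathcal Z)|\le|\bar V_0|+q_0/2$, we have $\mathcal Z_0/\mathcal Z=1+O(\sqrt\rho)$ in $L^4$. Also $\bar V_{d-1}=O(\rho^{d/2})$ in $L^4$. Hence, in $L^2$,
$$(Y-P_d)^*=v_d\bar V_{d-1}+O(\rho^{(d+1)/2}).$$

Next, $\xi_d^*=\bar U_d-(\bar w_d\cdot\bar N_0)Y^*$, and $|\bar w_d\cdot\bar N_0|\le(\sqrt{q_{d-1}}+\sqrt{q_d})\sqrt{q_0}$. Insert both expressions in (9). The leading terms combine as $b_d(\bar V_{d-1}-\bar U_d)$, so
$$R_d^*=b_d\bar V_d+O\big(\rho^{(d+1)/2}+\sqrt{\rho q_d}\big).$$
The variable $\bar V_d-m_dY$ is independent of $U_0$, and $b_d\le v_1$. Thus
$$\|b_d\bar V_d\|_2\le(\|v_1\|_2+O(\sqrt\rho))\sqrt{q_d}.$$
With (15) and $\kappa_d\le\kappa_0$, this gives
$$\sqrt{q_d}\le\big(\sqrt\vartheta+O(\sqrt\rho)\big)\sqrt{q_d}+O(\rho^{(d+1)/2}).$$
By (8), $q_d=O(\rho^{d+1})$ for small $\rho$. This completes the induction.

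Finally, let $A\perp\mathcal V_D$, and apply Step 4 with $k=D+1$. All Hermite terms of weight at most $D$ vanish, so (16) gives $\|A^*\|_2^2=O(\rho^{D+1})$. Averaging over $Q$ proves both claims, since the exceptional event contributes a negligible amount. ∎

### 4.6. Proof of Theorem 2 and Corollary 1

Only the converse statements of Theorem 2 remain.

*Part (iii).* Let $\pi$ have degree at most $D$, with $\mathbb E\pi^2=O(1)$. For $A$ as in Lemma 4, Lemmas 2 and 4 give
$$\limsup_p\big|\mathbb E[A(y_j,u_j)\pi]\big|=\limsup_p\big|\mathbb E[\langle A\rangle\hat\pi]\big|\le C\rho^{(D+1)/2}\rho^{-D/2-1/4}=C\rho^{1/4}.$$
The left side does not depend on $\rho$, so it is zero.

Let $(Y,U,\Pi)$ be any subsequential limit in law of $(y_j,u_j,\pi)$. For a bounded continuous $B(Y,U_0,\dots,U_D)$, take $A$ to be $B$ minus its projection on $\mathcal V_D$. This $A$ is continuous and has polynomial growth. Uniform integrability gives $\mathbb E[A\Pi]=0$. Such functions $B$ are dense in $L^2$, so
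$$P:=\mathbb E[\Pi\mid Y,U_0,\dots,U_D]\in\mathcal V_D.$$
Fatou's lemma and Jensen's inequality now give $\liminf\mathbb E\ell(y_j,\pi)\ge\mathbb E\ell(Y,P)$ along the subsequence. For the square loss, any sequence with bounded risk is $L^2$-bounded, and the minimum over $\mathcal V_D$ is $\varepsilon_D$.

*Part (ii).* Apply Lemma 2 to each coordinate of $\theta$, and put $\sigma=\operatorname{sign}(N_D\cdot\theta)$. Then
$$\mathbb E|N_D\cdot\theta|=\mathbb E[\langle\sigma N_D\rangle\cdot\hat\theta],\qquad \|\langle\sigma N_D\rangle\|\le\|\langle N_D\rangle\|+\|\operatorname{Cov}(N_D)\|^{1/2}.$$
By (10) and Lemma 4, the upper limit of $\mathbb E|N_D\cdot\theta|$ is $O(\rho^{1/4})$, and hence zero. Therefore
$$\frac{\mu\cdot\theta}{\|\theta\|}\le\|\hat\mu_D\|+o_P(1)=\sqrt{t_D}+o_P(1).$$
The accuracy on a new sample is $\Phi(\mu\cdot\theta/\|\theta\|)$, which proves the claim. ∎

*Corollary 1.* Enlarging the pilot set does not increase the degree of a statistic. Apply Theorem 2 with $\eta>0$, and let $\eta\to0$ using the continuity shown in Subsection 4.1. A diagonal choice $\eta_p\to0$ gives attainability. If $s^2c\le1$, then $t_0=0$ at $\eta=0$, and Lemma 1 applies without a pilot set. ∎

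## 5. CONCLUDING REMARKS

Under Assumption 1, the system (5) measures exactly what each additional degree in the labels is worth. Cubic scores already beat centered regularization at its best tuning, and the hierarchy approaches the Bayes accuracy without reaching it.

The optimality statements have a definite scope. For classification accuracy, they cover the normalized hyperplane rules of Theorem 2(ii). For arbitrary polynomial scores, they cover convex losses. We have not proved that $\Phi(\sqrt{t_D})$ bounds the accuracy of the sign of every degree-$D$ score, nor that the bound $e^{-C\sqrt D}$ is sharp. Unbalanced classes and general covariances are not treated.
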